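# A Short Proof and a Correction of the Competitive Ratios for Peak-Aware Economic Dispatching

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid meets its demand from local generators of limited capacity and from an external grid that charges for both volume and peak. Suppose that the generators have no ramping limits and that the spot price lies between $\beta$ and $1$ times the local price. For this setting, Zhang, Hajiesmaili, Cai, Chen and Zhu state that their algorithms BED and RED attain the optimal deterministic and randomized competitive ratios, $2-\beta$ and $e/(e-1+\beta)$.

We give a short proof, which bounds the cost of a threshold algorithm by a parametric offline optimum plus its derivative. We also show that the statement needs two qualifications. BED is optimal among deterministic algorithms that buy *integer amounts*, and RED has the stated ratio when *demand stays within the local capacity*. For every $0<\beta<1$, the statement is false if either qualification is dropped. On unrestricted inputs, the same argument gives the optimal ratio $e^\theta/(e^\theta-1+\beta)$ for both randomized and fractional deterministic algorithms, where $\theta\in[0,1]$ solves $(1-\theta)e^\theta=\beta$.

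## 1. Introduction

A large electricity customer pays for the energy it buys and also for its largest purchase in the billing cycle. Local generation lowers that peak, but at a higher unit price. The operator must therefore decide, without knowing future demand or prices, when a higher peak is worth paying for.

Zhang et al. [1] formulate this problem and propose a deterministic algorithm **BED** and a randomized algorithm **RED**. Their main result [1, Theorem 4] concerns fast-responding generators, which have no ramping constraints. It makes four claims:

1. BED has competitive ratio $2-\beta$.
2. No deterministic algorithm has a ratio below $2-\beta$.
3. RED has competitive ratio $e/(e-1+\beta)$.
4. No randomized algorithm has a ratio below $e/(e-1+\beta)$.

Their proof derives a four-case formula for the cost ratio under binary demand. It optimizes this formula, integrates it against two distributions, adds up the layers of a general demand, and removes the capacity constraint by a reduction.

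Claims 1 and 4 hold as stated. The other two do not, so the theorem cannot be proved word for word.

▷ **Purchases may be fractional.** The model allows real-valued decisions, and these let a deterministic algorithm imitate a randomized one. Claim 2 holds for algorithms that buy integer amounts, a class that contains every deterministic algorithm analyzed in [1, Sec. 3].

▷ **Demand may exceed the capacity.** A late spike can impose a peak charge on an algorithm that has already spent money to avoid it. The reduction in [1] misses this loss. Claim 3 holds when demand stays within the capacity.

This paper makes three contributions.

▷ In Secs. 3.1 and 3.2, we derive both upper bounds from one lemma, for the whole demand at once and with no case analysis. The bound for BED covers all inputs, and the bound for RED covers inputs within capacity.

▷ In Sec. 3.3, we prove claim 4, and claim 2 for integer purchases. The proofs work directly in discrete time and do not assume that the algorithm is a threshold rule.

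▷ In Sec. 4, we refute the unqualified claims 2 and 3 for every $0<\beta<1$, and we determine the correct optimal ratio on all inputs.

No proof below relies on an outside result. Sec. 5 credits the ideas that we borrow.

## 2. Problem Formulation

We use the model of [1], but write $d_t$ for demand so that $e$ always denotes Euler's number.

**Table 1: Key notations**

| Notation | Definition |
|---|---|
| $T$ | Number of slots in the billing cycle |
| $d_t$ | Net demand in slot $t$, a nonnegative integer |
| $u_t,\ v_t$ | Local generation and grid purchase in slot $t$ |
| $p_g,\ p_m$ | Local unit cost and peak price, both positive |
| $p_t$ | Spot price, with $\beta p_g\le p_t\le p_g$ and $\beta\in[0,1]$ |
| $C$ | Local capacity, a positive integer |
| $L_t$ | Forced peak $\max_{i\le t}(d_i-C)^+$, with $L=L_T$ |

**Cost model.** The fast-responding problem **FS-PAED** is

$$
\min\ \sum_{t=1}^T (p_gu_t+p_tv_t)+p_m\max_t v_t
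\quad\text{s.t.}\quad u_t+v_t\ge d_t,\quad 0\le u_t\le C,\quad v_t\ge0 .
$$

We call the sum the *energy cost* and the last term the *peak charge*. The optimal value is $\mathrm{OPT}$. An input is *within capacity* if $d_t\le C$ for all $t$, that is, if $L=0$.

**Competitive ratio.** An online algorithm knows $T,p_g,p_m,\beta$ and $C$, and chooses $(u_t,v_t)$ after seeing $(d_i,p_i)_{i\le t}$. It is *integral* if every $v_t$ is an integer. Its competitive ratio $\mathbf{CR}$ is the least $r$ such that its expected cost is at most $r\cdot\mathrm{OPT}$ on every input. Here $\beta$ and $C$ are fixed, while the horizon, the demands and all prices may vary. The input does not depend on the algorithm's random choices.

**Threshold algorithms.** Layer $k=1,2,\dots$ has one unit of demand in slot $t$ if $d_t\ge k$. Its accumulated deficit is

$$
W_t(k)=\sum_{i\le t:\ d_i\ge k}(p_g-p_i).
$$

For $s\in(0,\infty]$, the algorithm $\mathcal A_s$ of [1] moves a layer to the grid permanently once the capacity forces it there or its deficit reaches $sp_m$. So layer $k$ is on the grid in slot $t$ exactly when

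$$
k\le L_t\quad\text{or}\quad W_t(k)\ge sp_m. \tag{1}
$$

Condition (1) is preserved when $k$ decreases or $t$ increases. Hence the layers that satisfy it are $1,\dots,x_t$ for a nondecreasing *cap* $x_t\ge L_t$. The algorithm buys $v_t=\min(d_t,x_t)$ and generates the rest, which is at most $C$.

**BED** is $\mathcal A_1$. For $a\in[0,1]$ with $Z_a:=e^a-1+\beta>0$, let $\mathbf{RED}_a$ run $\mathcal A_s$ with a random $s$ that has

$$
\text{density } e^s/Z_a \text{ on } (0,a]\qquad\text{and}\qquad\text{mass } \beta/Z_a \text{ at } \infty .
$$

**RED** is $\mathbf{RED}_1$.

## 3. Fast-Responding Generator Case

We first describe the offline optimum as a function of the peak price. We then bound the online costs by this function, and finish with the lower bounds.

### 3.1 The Offline Optimum with a Scaled Peak Price

A feasible decision with $v_t\le x$ has energy cost $p_t(u_t+v_t)+(p_g-p_t)u_t$, which is at least

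$$
c_t(x):=p_td_t+(p_g-p_t)(d_t-x)^+ .
$$

Equality holds if we buy $\min(d_t,x)$ and generate the rest. For $0\le s<\infty$, define

$$
F_t(x)=sp_mx+\sum_{i\le t}c_i(x),\qquad \Phi(s)=\min_{x\ge L}F_T(x).
$$

Every feasible schedule has peak at least $L$, and every constant cap $x\ge L$ is feasible. Therefore

$$
\Phi(1)=\mathrm{OPT},\qquad \Phi(0)=\sum_t p_td_t .
$$

Each $F_t$ is linear between consecutive integers, and $F_T$ is nondecreasing beyond $\max_t d_t$. So $\Phi$ is the minimum of finitely many affine functions of $s$, each of slope at least $p_mL$.

### 3.2 Online Algorithms for Problem FS-PAED

The energy cost of $\mathcal A_s$ is $V_s:=\sum_t c_t(x_t)$, and its peak charge is at most $P_s:=p_mx_T$. Since $V_s\le p_g\sum_t d_t$ and $\beta p_g\le p_t$, we have

$$
\beta V_s\le\Phi(0)\qquad\text{for all } s\in(0,\infty]. \tag{2}
$$

The key observation is that $\mathcal A_s$ always uses the cap that would be best for the input so far if the peak price were $sp_m$.

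**Lemma 1.** *For $0<s<\infty$, the cap $x_t$ minimizes $F_t$ over $x\ge L_t$. Consequently $V_s\le\Phi(s)$, and $P_s=\Phi'(s)$ for all but finitely many $s$.*

*Proof.* We have $F_t(k)-F_t(k-1)=sp_m-W_t(k)$. By (1), this is nonpositive for $L_t<k\le x_t$ and positive for $k>x_t$. This proves the first assertion.

Put $x_0=L_0=0$. Since $x_t\ge L_{t-1}$,

$$
F_t(x_t)=F_{t-1}(x_t)+c_t(x_t)\ \ge\ F_{t-1}(x_{t-1})+c_t(x_t).
$$

Summing over $t$ gives $\Phi(s)\ge V_s$.

Finally, the line $r\mapsto rP_s+\sum_t c_t(x_T)$ lies on or above $\Phi$ and touches it at $r=s$. Its slope $P_s$ therefore equals $\Phi'(s)$, unless $s$ is one of the finitely many corners of $\Phi$. ∎

#### 3.2.1 The Deterministic Algorithm

**Proposition 1.** *On every input, BED costs at most $(2-\beta)\,\mathrm{OPT}$.*

*Proof.* By Lemma 1 and (2),

$$
\Phi(1)=P_1+\sum_t c_t(x_T)\ \ge\ P_1+\Phi(0)\ \ge\ P_1+\beta V_1 .
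$$

Hence $P_1+V_1\le\Phi(1)+(1-\beta)V_1\le(2-\beta)\Phi(1)$. ∎

#### 3.2.2 The Randomized Algorithm

**Proposition 2.** *On every input, the expected cost of $\mathrm{RED}_a$ is at most*

$$
\frac{e^a\,\Phi(a)+\beta p_mL}{e^a-1+\beta}.
$$

*In particular, on inputs within capacity, RED has expected cost at most $\frac{e}{e-1+\beta}\mathrm{OPT}$.*

*Proof.* By Lemma 1,

$$
\int_0^a e^s(V_s+P_s)\,ds\ \le\ \int_0^a\big(e^s\Phi(s)\big)'\,ds\ =\ e^a\Phi(a)-\Phi(0).
$$

For $s=\infty$ we have $x_T=L$, so (2) gives $\beta(V_\infty+P_\infty)\le\Phi(0)+\beta p_mL$. Add the two inequalities and divide by $Z_a$. ∎

**Remark:** The proof explains the distribution. The weight $e^s$ turns $\Phi+\Phi'$ into a derivative, and the boundary term $-\Phi(0)$ pays for the weight $\beta$ at infinity.

### 3.3 The Price of Uncertainty

For $\beta=1$, every lower bound in this paper equals $1$ and is trivial. So let $\beta<1$. For an integer $N\ge2$, set

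$$
p_g=1,\qquad p_t=\beta,\qquad p_m=(1-\beta)N,\qquad q=1-1/N. \tag{3}
$$

Let $I_n$ be the input with demand $1$ in the first $n$ slots and $0$ afterwards. It is within capacity. Using only the generators, or only the grid, shows that

$$
\mathrm{OPT}(I_n)\le\min(n,\ \beta n+p_m)=\beta n+(1-\beta)\min(n,N). \tag{4}
$$

**Proposition 3.** *Every deterministic integral algorithm has ratio at least $2-\beta$.*

*Proof.* Take $T=N^2$ and run the algorithm on $I_T$. If it first buys from the grid in slot $n$, then on $I_n$ it pays at least $(n-1)+\beta+p_m=n+qp_m$. If it never buys, take $n=T$; it then pays at least $N^2\ge q(N^2+N)$. Either way, its cost on $I_n$ is at least $q(n+p_m)$. By (4),

$$
n+p_m=(1-\beta)n+(\beta n+p_m)\ \ge\ (2-\beta)\,\mathrm{OPT}(I_n).
$$

Let $N\to\infty$. ∎

Against randomized algorithms we use a random input. Fix integers $M\ge1$ and $D\ge0$, and let $T=M+1$. Draw a geometric $n\ge1$ with $\Pr(n\ge t)=q^{t-1}$. Set $d_t=1$ for $t\le\min(n,M)$, set $d_{M+1}=D$ if $n>M$, and let all other demands be zero. This section needs only $D=0$; the final spike is for Sec. 4.

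**Lemma 2.** *On this random input with the prices (3), every online algorithm has expected cost at least $N(1-q^M)+q^Mp_m(D-C)^+$.*

*Proof.* Fix the algorithm's random choices. For $t\le M$, let $(u_t,v_t)$ be its decision in slot $t$ when $n\ge t$.

With probability $q^{t-1}$ we have $n\ge t$, and slot $t$ has energy cost $u_t+\beta v_t$. With probability $q^{t-1}/N$ we have $n=t$, and the peak charge is at least $(1-\beta)Nv_t$. In expectation these charges add up to

$$
\sum_{t\le M}q^{t-1}(u_t+v_t)\ \ge\ \sum_{t\le M}q^{t-1}=N(1-q^M).
$$

The peak charge on the event $n>M$ has not yet been counted. This event has probability $q^M$, and on it the charge is at least $p_m(D-C)^+$. ∎

We can now prove the theorem of [1], with its two necessary qualifications.

**Theorem 1.** *Let $\beta\in[0,1]$, and let $C$ be a positive integer.*

*(a) Over all inputs, $\mathbf{CR}(\mathrm{BED})=2-\beta$. No deterministic integral algorithm has a smaller ratio.*

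*(b) Over inputs within capacity, $\mathbf{CR}(\mathrm{RED})=e/(e-1+\beta)$. No randomized algorithm, integral or not, has a smaller ratio, even over these inputs.*

*Proof.* BED is integral, so (a) follows from Propositions 1 and 3. The upper bound in (b) is Proposition 2.

For the lower bound, take $D=0$, so that the random input is $I_{\min(n,M)}$. We have $\mathbf E\,n=N$ and $\mathbf E\min(n,N)=N(1-q^N)$, so (4) gives $\mathbf E\,\mathrm{OPT}\le N\big(1-(1-\beta)q^N\big)$. An algorithm with ratio $r$ has expected cost at most $r\,\mathbf E\,\mathrm{OPT}$. By Lemma 2,

$$
r\ \ge\ \frac{1-q^M}{1-(1-\beta)q^N}.
$$

Letting $M\to\infty$ and then $N\to\infty$ gives $r\ge e/(e-1+\beta)$. ∎

## 4. Binding Capacity and Fractional Purchases

We now show that neither qualification in Theorem 1 can be removed, and we find the optimal ratio without them.

### 4.1 A Three-Slot Counterexample for RED

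Let $C=1$, $p_g=p_m=3$ and $p_t=2$, so that $\beta=2/3$. Let the demand be $(1,1,2)$. Buying one unit in every slot is optimal and costs $12$. By (1), the threshold algorithms behave as follows.

| Threshold | Grid purchases | Cost |
|---|---|---|
| $0<s\le1/3$ | $(1,1,2)$ | $14$ |
| $1/3<s\le2/3$ | $(0,1,1)$ | $13$ |
| $2/3<s\le\infty$ | $(0,0,1)$ | $14$ |

The expected cost of RED is therefore

$$
14-\frac{e^{2/3}-e^{1/3}}{e-1/3}>13.76,
$$

whereas claim 3 would bound it by $12e/(e-1/3)<13.68$.

**Remark:** The proof of [1, Theorem 4] deletes the demand that is forced onto the grid, and asserts that the online and offline costs fall by equal amounts. In this example the deletion lowers the offline cost from $12$ to $9$, but lowers the cost of $\mathcal A_\infty$ from $14$ to $9$.

### 4.2 An Optimal Online Algorithm for All Inputs

The loss is accounted for by the term $\beta p_mL$ in Proposition 2, and a smaller $a$ absorbs it. The function $(1-a)e^a$ decreases strictly from $1$ to $0$ on $[0,1]$. So there is a unique $\theta\in[0,1]$ with

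$$
(1-\theta)e^\theta=\beta. \tag{5}
$$

**Theorem 2.** *Let $\beta\in[0,1]$, and let $C$ be a positive integer. Over all inputs, the smallest competitive ratio of a randomized algorithm is*

$$
\rho=\frac{e^\theta}{e^\theta-1+\beta}.
$$

*It is attained by $\mathrm{RED}_\theta$, and also by a deterministic algorithm with fractional purchases. For $0<\beta<1$,*

$$
\frac{e}{e-1+\beta}<\rho<2-\beta. \tag{6}
$$

*Proof.* ▷ **Upper bound.** Every slope of $\Phi$ is at least $p_mL$. So (5) gives

$$
e^\theta\Phi(\theta)+\beta p_mL=e^\theta\big(\Phi(\theta)+(1-\theta)p_mL\big)\le e^\theta\Phi(1).
$$

By Proposition 2, $\mathbf{CR}(\mathrm{RED}_\theta)\le\rho$.

Now consider the algorithm that outputs, in each slot, the mean over $s$ of the decision of $\mathrm{RED}_\theta$. It is deterministic and online, and it is feasible because the constraints are linear. The objective is convex, so its cost is at most the expected cost of $\mathrm{RED}_\theta$.

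▷ **Lower bound.** Let $\beta<1$, so that $\theta>0$. Apply Lemma 2 with $D=C+1$ and $M=\lceil\theta N\rceil$. Every algorithm has expected cost at least $N(1-\beta q^M)$.

If $n\le M$, then $\mathrm{OPT}\le n$. If $n>M$, buying one unit in every slot gives

$$
\mathrm{OPT}\le p_m+\beta(M+1)+C\le M+(1-\beta)(N-M)+C+1 .
$$

Since $\mathbf E\min(n,M)=N(1-q^M)$, it follows that

$$
\mathbf E\,\mathrm{OPT}\le N(1-q^M)+q^M\big((1-\beta)(N-M)+C+1\big).
$$

As $N\to\infty$, we have $M/N\to\theta$ and $q^M\to e^{-\theta}$. So every competitive ratio is at least

$$
\frac{e^\theta-\beta}{e^\theta-\beta-(1-\beta)\theta}.
$$

By (5), $e^\theta-\beta=\theta e^\theta$, so this fraction equals $\rho$.

▷ **Comparison.** The three quantities in (6) have the form $1+(1-\beta)/Z$, with $Z=Z_1$, $Z_\theta$ and $1$ respectively. For $0<\beta<1$ we have $0<\theta<1$, and hence

$$
Z_1>Z_\theta=(2-\theta)e^\theta-1>(2-\theta)(1+\theta)-1>1 .
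$$

This proves (6). ∎

**Remark:** (i) The left inequality in (6) shows that no algorithm achieves the ratio of claim 3 on all inputs. The right inequality refutes claim 2 for fractional purchases. (ii) At $\beta=1/2$ we have $\theta\approx0.768$, and the three ratios are about $1.225$, $1.302$ and $1.5$.

## 5. Related Work

The model, the layering, and the algorithms BED and RED are due to Zhang et al. [1]. Our comments and statement numbers refer to the arXiv version of their paper. Lee, Hajiesmaili and Li [2] add predictions to the model, and their analysis reuses the four-case formula and the layering reduction. They state the binary problem with decisions in $\{0,1\}$, which agrees with the integral reading of claim 2. They also write down the truncated distribution of $\mathrm{RED}_a$, as a way of using predictions that they then discard. We know of no earlier statement of Theorem 2.

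With unit demand and a constant spot price, the problem is a variant of ski rental [3, 4] in which some rent remains after buying. The ratios $2-\beta$ and $e/(e-1+\beta)$ are known from the Bahncard problem [5, 6] and from two-option ski rental [7]. Lotker, Patt-Shamir and Rawitz [8] give a short reduction to classical ski rental, but it yields the weaker ratio $(e-\beta)/(e-1)$. None of these models can force a purchase.

The closest precedents for our upper bounds are the analysis of TCP acknowledgment by Karlin, Kenyon and Randall [6] and that of cloud reservations by Wang, Li and Liang [9]. Both compare a threshold algorithm with the optimum through an integral, over thresholds, of the number of purchases. Our bound $\Phi+\Phi'$ is a differential form of that idea. The proof in [9], which must also handle expiring reservations, uses a three-part comparison lemma and a double integral. Here Lemma 1 and the product rule suffice, and the capacity enters only through the constraint $x\ge L_t$.

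The other ingredients are standard. The telescoping step in Lemma 1 is the be-the-leader argument [10], and its last step is the envelope theorem. Following the offline optimum of the input so far is also the lower-envelope strategy from power management [11]. Proposition 3 uses the usual ski-rental adversary. The randomized lower bounds use Yao's method [12] with the usual memoryless stopping time; the hard distribution in [1] is its continuous version, weighted by the offline cost. Replacing a randomized algorithm by its mean is known from one-way trading [13], and Bibbens et al. [14] note that it remains valid under a peak charge.

## 6. Conclusion and Future Work

With fast-responding generators, a threshold algorithm follows the offline optimum for a scaled peak price. This fact gives the ratio $2-\beta$ for BED on all inputs, and the ratio $e/(e-1+\beta)$ for RED on inputs within capacity. It also shows how to truncate RED when demand may exceed the capacity. One family of geometric inputs proves both randomized bounds optimal.

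Our lower bounds let the horizon and $p_m/p_g$ grow. We have not determined the optimal ratios for fixed values of these parameters. The randomized guarantee for slow-responding generators [1, Theorem 5] is derived from claim 3, so it should also be re-examined.
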